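# Sharp worst-case exponents for adaptive radii in nonmonotone Newton trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive trust region methods compute the radius from the current gradient $g$ and model Hessian $B$. We study how much such a formula can gain over the classical radius, which may need order $\epsilon^{-2}$ iterations to reach $\|g\|<\epsilon$. We work in the relaxed nonmonotone framework of Peyghami and Ataee Tarzanagh, where the radius is the formula times a bounded multiplier. We use exact Hessians, exact subproblem solutions, and a cap on the radius in place of the Hessian shift. The objective is bounded below and has a bounded, Lipschitz continuous Hessian. We prove that the Cauchy length $\|g\|^3/g^TBg$ has worst-case complexity $\Theta(\epsilon^{-8/5})$. We then consider all formulas that are homogeneous of degree one in $g$, satisfy the usual lower bound proportional to $\|g\|$, and involve $g$ only through a fixed finite set of moments $g^TB^jg$, $j\in\mathbb Z$. The best exponent in this class is exactly $3-\sqrt2$. It is attained by a new formula that costs one matrix–vector product. A formula that also uses the previous step needs only $O(\epsilon^{-3/2}\log(1/\epsilon))$ iterations.

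**Keywords** Trust region methods · Adaptive radius · Nonmonotone techniques · Worst-case complexity · Lower bounds

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and possibly nonconvex. At the iterate $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $B_k=\nabla^2f(x_k)$. A Newton trust region (TR) method [6] obtains its trial step $d_k$ from the subproblem

$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k, \tag{2}$$

with the Euclidean norm. It then compares the reduction in $f$ with $\mathrm{Pred}_k=-m_k(d_k)$. The classical method updates $\Delta_k$ from this comparison alone.

Adaptive methods set $\Delta_k=\nu_k\ell_k$, where the comparison controls $\nu_k$ and the length $\ell_k$ is computed from the derivatives. Fan and Yuan [8] took $\ell_k=\|g_k\|$. For positive definite $B_k$, Zhang, Zhang and Liao [19] took $\|g_k\|\|B_k^{-1}\|$, and Shi and Wang [18] took the Cauchy length $\|g_k\|^3/g_k^TB_kg_k$. Shi and Guo [17] used the distance to the model minimizer along a direction $q_k$. This is the Cauchy length for $q_k=-g_k$ and the Newton length for $q_k=-B_k^{-1}g_k$. Peyghami and Ataee Tarzanagh [15] combined that length with a bounded multiplier and a summable relaxation of the nonmonotone tests of [1, 10]. They proved $\liminf\|g_k\|=0$ and reported good numerical results.

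The purpose of these formulas is to reduce the number of subproblems solved. It is therefore natural to ask whether they provably do so, and which formula is best.

The available theory does not separate them from the classical method. That method may need order $\epsilon^{-2}$ iterations even when the Hessian is Lipschitz continuous [3, 4, 13]. General analyses of radius updates give $O(\epsilon^{-2})$ [9, 16], and we know of no better bound for the formulas above. The optimal order for second-order methods is $\epsilon^{-3/2}$ [2]. TR methods attain it, or come within logarithmic factors, by changing the ratio [7, 11] or by regularizing the model and using a radius proportional to $\|g_k\|^{1/2}$ [12].

The closest work on lower bounds is by Jiang, Marumo, Jiang and Takeda [13]. They treat radii that depend only on past ratios, and radii that cannot fall below the length of a perfectly predicted step. Adaptive formulas generally have neither property.

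We answer both questions for functions that are bounded below and have a bounded Lipschitz Hessian. Throughout, (2) is solved exactly, $\nu_k$ is bounded, and nonpositive curvature is handled by capping $\ell_k$. The following bounds hold for both monotone and relaxed nonmonotone acceptance.

| Length $\ell_k$ | Worst-case number of iterations |
|---|---|
| Gradient norm, Zhang–Zhang–Liao length, Newton length | $\Omega(\epsilon^{-2})$ |
| Cauchy length | $\Theta(\epsilon^{-8/5})$ |
| Any moment rule (Definition 2.1) | $\Omega(\epsilon^{-(3-\sqrt2)})$ along a sequence $\epsilon\to0$ |
| New moment rule (5) with $\beta=\sqrt2-1$ | $O(\epsilon^{-(3-\sqrt2)}\log(1/\epsilon))$ |
| Shi–Guo length along the previous step | $O(\epsilon^{-3/2}\log(1/\epsilon))$ |

Thus the Cauchy length, which was preferred in [15] for its low cost, also has a better exponent than the Newton length. Moment rules include all the formulas in the first two rows. The optimal exponent for this class is $3-\sqrt2\approx1.586$, and one stored vector suffices to improve on it.

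The exponent $8/5$ has an informal explanation. An exact TR step damps the components of the gradient that have high curvature, so the Cauchy length tends to grow. The Taylor remainder, of size $\Delta^2$, can restore these components and limit the next Cauchy length to $\epsilon^3/\Delta^4$. The two effects balance at $\Delta=\epsilon^{3/5}$, where a step gains $\epsilon^{8/5}$.

Section 2 describes the algorithm. Section 3 proves the upper bounds, and Sect. 4 gives a local rate. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 The algorithm

For a direction $q$ with $g_k^Tq<0$, put

$$\ell_k(q)=\frac{-g_k^Tq}{q^TB_kq}\,\|q\|\quad\text{if }q^TB_kq>0,\qquad \ell_k(q)=\infty\quad\text{otherwise}. \tag{3}$$

Fix $\tau\in(0,1)$. The angle condition of [17] is

$$-g_k^Tq\ge\tau\|g_k\|\|q\|. \tag{4}$$

We analyze the following choices of $\ell_k$.

**Rule $\mathrm C_\beta$** ($\beta\ge0$). If $g_k^TB_kg_k\le0$, set $\ell_k=\infty$. Otherwise set

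$$\ell_k=\frac{\|g_k\|^3}{g_k^TB_kg_k}\,S_k^{\beta},\qquad S_k=\frac{\|g_k\|\,\|B_kg_k\|}{g_k^TB_kg_k}\ge1. \tag{5}$$

**Rule P.** Set $\ell_k=\ell_k(q_k)$. Here $q_k$ is the last accepted step if it exists and satisfies (4), and $q_k=-g_k$ otherwise.

Rule $\mathrm C_0$ is the Cauchy length. The use of the previous step as $q_k$ is due to Kamandi, Amini and Ahookhosh [14], whose radius has further ingredients.

To define the acceptance test, fix an integer $M\ge0$. Let $F_k$ be the largest value of $f$ at the last $M+1$ accepted points, or at all of them if there are fewer. These points include $x_k$, and $x_0$ counts as accepted. We allow any reference values $T_k$ with

$$f_k\le T_k\le F_k+\zeta_k,\qquad \zeta_k\ge0,\qquad \sum_k\zeta_k<\infty. \tag{6}$$

**Algorithm 2.1: Relaxed nonmonotone adaptive Newton TR method**

**Step 0.** Choose $x_0$, $\epsilon>0$, and parameters $0<\mu_2<\mu_1<1$, $0<\sigma_0<1<\sigma_1$, $\ell_{\max}>0$, $\nu_{\max}\ge1$ and $\nu_0\in(0,\nu_{\max}]$. Set $k=0$.

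**Step 1.** Stop if $\|g_k\|<\epsilon$.

**Step 2.** Set $\Delta_k=\nu_k\min\{\ell_k,\ell_{\max}\}$ and compute a global solution $d_k$ of (2).

**Step 3.** Compute $r_k=(T_k-f(x_k+d_k))/\mathrm{Pred}_k$. If $r_k\ge\mu_2$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.

**Step 4.** Set

$$\nu_{k+1}=\begin{cases}\min\{\sigma_1\nu_k,\nu_{\max}\},& r_k\ge\mu_1,\\ \nu_k,&\mu_2\le r_k<\mu_1,\\ \sigma_0\nu_k,& r_k<\mu_2.\end{cases}$$

Increase $k$ by one and return to Step 1.

*Remark 2.1* Condition (6) covers the monotone test and the tests of [1, 10]. In [15], $T_k=R_k+\eta_k\max\{R_k,0\}$, where $f_k\le R_k\le F_k$ and $\sum\eta_k\le\eta$. Induction gives $F_k\le|f_0|\prod_{i<k}(1+\eta_i)$, so (6) holds with $\zeta_k=\eta_k\exp(\eta)|f_0|$.

*Remark 2.2* In [15], an integer multiple of $I$ is added to $B_k$ in the radius formula to make it positive definite. We instead allow $\ell_k=\infty$ and cap it before multiplying by $\nu_k$. Some such change is necessary for our upper bounds. Where $f$ is affine with slope $\epsilon$, the shifted formula gives $\Delta_k\le\nu_{\max}\epsilon$, and each step gains only $O(\epsilon^2)$. In our lower bounds all $B_k$ are positive definite, so no shift would occur.

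The lower bounds concern the following class.

**Definition 2.1** A rule $\ell_k=\ell(g_k,B_k)$ is a *moment rule* of order $J\ge1$ if there are $c_0>0$ and a function $\Lambda$ with values in $[c_0,\infty]$ such that

$$\ell(g,B)=\|g\|\;\Lambda\Big(B,\ \big(g^TB^jg/\|g\|^2\big)_{j=-J}^{J}\Big)$$

for all $g\ne0$ and all positive definite $B$ with $\|B\|\le1$.

No regularity of $\Lambda$ is required, and its dependence on $B$ is arbitrary. Homogeneity in $g$ is a scale invariance: replacing $f(x)$ by $t^2f(x/t)$ preserves Hessians and multiplies gradients and distances by $t$. The bound $\Lambda\ge c_0$ is the usual requirement in convergence proofs.

The class contains $\|g\|$, $\|g\|\|B^{-1}\|$, $\|B^{-1}g\|$, every Rule $\mathrm C_\beta$, and the length of the step produced by a fixed number of conjugate gradient iterations. It also contains $\ell\equiv\infty$, which gives the classical method. It contains neither Rule P nor inhomogeneous lengths such as $\|g\|^{1/2}$.

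## 3 Complexity analysis

We make two assumptions.

- **A1** The function $f$ is twice continuously differentiable. There is $L\ge1$ such that $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.
- **A2** $f(x_0)-\inf f+\sum_k\zeta_k\le D<\infty$.

Let $0<\epsilon\le1/2$, and let $N_\epsilon$ be the first index with $\|g_k\|<\epsilon$. It counts successful and unsuccessful iterations. The *exponent* of a rule is the infimum of the numbers $s$ such that, for every $L$ and $D$, a bound $N_\epsilon\le C\epsilon^{-s}$ holds uniformly over all dimensions and all runs satisfying A1 and A2.

In this section A1 and A2 hold, and the algorithm uses Rule $\mathrm C_\beta$ or Rule P. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $L,D,M,\beta,\tau$ and the parameters in Step 0, and not on $n$ or $\epsilon$. Define

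$$a(\beta)=\frac{8+3\beta}{5+2\beta},\qquad b(\beta)=\frac{3+2\beta}{2+\beta}. \tag{7}$$

We write $b=b(\beta)$ for Rule $\mathrm C_\beta$ and $b=3/2$ for Rule P. In both cases $b\ge3/2$.

*Remark 3.1* By the optimality conditions for (2) [6, Sect. 7.2], there is $\lambda_k\ge0$ with

$$(B_k+\lambda_kI)d_k=-g_k,\qquad B_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|d_k\|)=0. \tag{8}$$

We split the gradient at the trial point as $\nabla f(x_k+d_k)=u_k+e_k$, where

$$u_k=g_k+B_kd_k=-\lambda_kd_k,\qquad\|e_k\|\le\tfrac12L\|d_k\|^2. \tag{9}$$

The first lemma collects standard estimates.

**Lemma 3.1** *Let $k<N_\epsilon$ and $\kappa=L/(6(1-\mu_1))$.*

*(a) $\mathrm{Pred}_k\ge\frac12\lambda_k\Delta_k^2=\frac12\|u_k\|\Delta_k$.*

*(b) If $g_k^Tq<0$, then $\mathrm{Pred}_k\ge\frac{-g_k^Tq}{2\|q\|}\min\{\Delta_k,\ell_k(q)\}$.*

*(c) If $k$ is unsuccessful, then $\Delta_{k+1}=\sigma_0\Delta_k$ and $\sigma_0^2\mathrm{Pred}_k\le\mathrm{Pred}_{k+1}\le\mathrm{Pred}_k$.*

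*(d) If $\mathrm{Pred}_k\ge\kappa\Delta_k^3$, then $f_k-f(x_k+d_k)\ge\mu_1\mathrm{Pred}_k$, and hence $r_k\ge\mu_1$.*

*Proof* By (8),

$$\mathrm{Pred}_k=\tfrac12d_k^T(B_k+\lambda_kI)d_k+\tfrac12\lambda_k\|d_k\|^2,$$

which gives (a). For (b), evaluate $m_k$ at distance $\min\{\Delta_k,\ell_k(q)\}$ along $q$. In (c), the model and $\ell_k$ do not change, and $m_k(\sigma_0d_k)\le\sigma_0^2m_k(d_k)$ because $g_k^Td_k\le0$. Part (d) follows from $f_k-f(x_k+d_k)\ge\mathrm{Pred}_k-L\|d_k\|^3/6$ and $T_k\ge f_k$. □

**Lemma 3.2** *The sequence $V_k=F_k+\sum_{i\ge k}\zeta_i$ is nonincreasing, and its total decrease is at most $D$. Moreover, $\|g_k\|^2\le2LD$ and $\nu_k\ge c\epsilon$. At most $C\log(1/\epsilon)$ consecutive iterations are unsuccessful.*

*Proof* By (6), $F_{k+1}\le F_k+\zeta_k$. Hence $V_k$ is nonincreasing and $\inf f\le f_k\le V_k\le\inf f+D$. The gradient bound follows from $\inf f\le f(x_k-g_k/L)\le f_k-\|g_k\|^2/(2L)$.

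If $k$ is unsuccessful, Lemma 3.1(b), (d) give

$$\kappa\Delta_k^3>\tfrac12\epsilon\min\{\Delta_k,\epsilon/L\}.$$

Thus $\Delta_k\ge c\epsilon$ and $\nu_k\ge\Delta_k/\ell_{\max}\ge c\epsilon$. The multiplier decreases only at such iterations, and then by the factor $\sigma_0$. The last two claims follow. □

Fix an index $K<N_\epsilon$ such that $K=0$ or iteration $K-1$ is successful. We shall bound $K$. Put

$$\theta=\min\Big\{\tfrac1{200},\ \sigma_0^3(1-\mu_1),\ \ell_{\max}^2,\ \tfrac12(1-\tau)\Big\}.$$

**Lemma 3.3** *There is a constant $c_1>0$ such that, with $P=c_1\epsilon^b$, every iteration $k<K$ with $\mathrm{Pred}_k<P$ satisfies*

$$L\Delta_k^2\le\theta\epsilon \tag{10}$$

*and*

$$\|u_k\|\ge\tfrac12\epsilon,\qquad\mathrm{Pred}_k\ge\tfrac14\epsilon\Delta_k,\qquad r_k\ge\mu_1,\qquad f_k-f_{k+1}\ge\mu_1\mathrm{Pred}_k. \tag{11}$$

*Proof* We first prove (10). For Rule P we have $\Delta_k\le\nu_{\max}\ell_k(q_k)$, so Lemma 3.1(b) gives $\Delta_k\le2\nu_{\max}P/(\tau\epsilon)$. This proves (10) for small $c_1$.

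For Rule $\mathrm C_\beta$, write $G=\|g_k\|\ge\epsilon$ and $\rho=g_k^TB_kg_k/G^2$.

*Case 1: $\Delta_k\le\ell_k(-g_k)$.* Lemma 3.1(b) gives $\Delta_k\le2P/\epsilon$.

In the other two cases $\Delta_k>\ell_k(-g_k)$. Then $\rho>0$, and Lemma 3.1(b) gives $\rho\ge G^2/(2P)$.

*Case 2: $\lambda_k\ge\rho$.* Lemma 3.1(a) gives $\Delta_k^2\le2P/\rho\le4P^2/G^2$. Again $\Delta_k\le2P/\epsilon$.

*Case 3: $\lambda_k<\rho$.* The matrices $LI-B_k$ and $B_k+\lambda_kI$ commute and are positive semidefinite, so their product is positive semidefinite. Therefore

$$\|B_kg_k\|^2\le\big((L-\lambda_k)\rho+L\lambda_k\big)G^2\le2L\rho G^2.$$

It follows that $S_k\le(2L/\rho)^{1/2}$ and

$$\Delta_k\le CG\rho^{-1-\beta/2}\le CP^{1+\beta/2}G^{-1-\beta}\le Cc_1^{1+\beta/2}\epsilon^{1/2}.$$

Since $b\ge3/2$, (10) holds in all three cases if $c_1$ is small enough.

We turn to (11), using the argument known for a fixed radius of order $\sqrt\epsilon$ (see [13, Lemma 4.2]). Suppose first that $k$ is successful. Since $k+1\le K<N_\epsilon$, we have $\|g_{k+1}\|\ge\epsilon$. By (9) and (10), $\|u_k\|\ge\epsilon/2$. Lemma 3.1(a) now gives

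$$\mathrm{Pred}_k\ge\frac{\epsilon\Delta_k}4\ge\frac{L\Delta_k^3}{4\theta}\ge\kappa\Big(\frac{\Delta_k}{\sigma_0}\Big)^3, \tag{12}$$

and Lemma 3.1(d) yields the rest of (11).

Suppose that $k$ were unsuccessful, and let $j$ be the next successful iteration. Then $j<K$ and $\mathrm{Pred}_j<P$, so (12) applies to $j$. Hence $\mathrm{Pred}_{j-1}\ge\mathrm{Pred}_j\ge\kappa\Delta_{j-1}^3$. This makes $j-1$ successful, a contradiction. □

We call an iteration $k<K$ *small* if $\mathrm{Pred}_k<P$. Small iterations may gain very little in $f$. We control them through the potential

$$W_k=\|g_k\|^3/\ell_k,$$

with $W_k=0$ when $\ell_k=\infty$. Since $\ell_k\ge\tau\|g_k\|/L$, Lemma 3.2 gives $W_k\le C$.

**Lemma 3.4** *Let $k$ be small and $\nu_k\ge1$. Then $W_k\ge\epsilon^3/\ell_{\max}$. For Rule P, $W_{k+1}\le W_k/2$. For Rule $\mathrm C_\beta$,*

$$W_{k+1}\le\frac{W_k}2\max\Big\{1,\Big(\frac{\Delta_k}\delta\Big)^{5+2\beta}\Big\},\qquad\delta=\Big(\frac\epsilon L\Big)^{\frac{3+\beta}{5+2\beta}}. \tag{13}$$

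*Proof* We drop the index $k$ and write $+$ for $k+1$. Put $G=\|g\|$ and $U=\|u\|=tG$. By (10), $\Delta<\ell_{\max}$. Since $\nu\ge1$, this implies $\ell\le\Delta$, and so

$$W\ge G^3/\Delta\ge\epsilon^3/\ell_{\max}. \tag{14}$$

By (11), $u\ne0$, so $\lambda=U/\Delta$. From (9) we get the identity $Bu=\lambda(g-u)$. Consequently,

$$u^TBu\le\frac{U^2(G-U)}\Delta,\qquad\|Bu\|\le\frac{U(G+U)}\Delta.$$

By (10), we also have $\|e\|\le\theta G/2$ and $\|B_+-B\|\le L\Delta\le\theta G/\Delta$.

Expand $g_+=u+e$ and $B_+=B+(B_+-B)$. Each of the three numbers $u^TB_+u$, $u^TB_+g_+$ and $g_+^TB_+g_+-e^TBe$ is then at most

$$u^TBu+2\|e\|\|Bu\|+\|B_+-B\|(U+\|e\|)^2\le\frac{G^3}\Delta\Big[t^2(1-t)+\theta t(1+t)+\theta\big(t+\tfrac\theta2\big)^2\Big].$$

For $0\le t\le2$, the bracket is at most $4/27+11\theta<1/4$. For $t\ge2$, it is at most $(-1+6\theta)t^2<0$. Writing $Q=g_+^TB_+g_+$ and using (14), we obtain

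$$u^TB_+u\le\tfrac14W,\qquad Q\le\tfrac14W+e^TB_+g_+,\qquad Q\le\tfrac14W+L\|e\|^2. \tag{15}$$

Consider Rule $\mathrm C_\beta$. Here $W_+=QS_+^{-\beta}\le Q$ if $Q>0$, and $W_+=0$ otherwise. So (13) holds when $Q\le W/2$. If $Q>W/2$, then (15) gives

$$Q\le2\|e\|\|B_+g_+\|\qquad\text{and}\qquad Q\le2L\|e\|^2.$$

The first inequality shows that $S_+\ge\epsilon/(2\|e\|)$. Together with the second inequality and (9), this yields

$$W_+\le2L\|e\|^2\Big(\frac{2\|e\|}\epsilon\Big)^\beta\le\tfrac12L^{3+\beta}\Delta^{4+2\beta}\epsilon^{-\beta}.$$

Dividing by $W\ge\epsilon^3/\Delta$ proves (13).

Consider Rule P. We have $\|e\|\le\theta\epsilon/2\le\theta U$. Thus $g_+^Tu\ge(1-\theta)U^2$ and $\|g_+\|\le(1+\theta)U$. Since $d=-u/\lambda$ and $(1-\theta)/(1+\theta)\ge\tau$, the step $d$ satisfies (4) at $x_+$. Hence $q_+=d$, and (15) gives

$$W_+=\frac{\|g_+\|^3\max\{u^TB_+u,0\}}{U\,g_+^Tu}\le\frac{(1+\theta)^3}{1-\theta}\cdot\frac W4\le\frac W2.\qquad\square$$

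Next we account for nonmonotonicity, adapting the block argument of [5, 10]. Call a successful iteration $k<K$ *productive* if $\mathrm{Pred}_k\ge\sigma_0^2P$. Let $\mathcal I$ be the set of indices $k$ for which $k,k+1,\dots,k+M$ are all small.

**Lemma 3.5** *There are at most $C\epsilon^{-b}$ productive iterations, and $\sum_{k\in\mathcal I}\mathrm{Pred}_k\le D/\mu_1$.*

*Proof* Put $\tilde f_j=f_j+\sum_{i\ge j}\zeta_i$. If $j$ is productive, then $\tilde f_{j+1}\le V_j-\mu_2\sigma_0^2P$. Every other iteration $j<K$ is unsuccessful or small, and then $\tilde f_{j+1}\le\tilde f_j$ by (11). Since $V_j$ is nonincreasing, induction shows that for productive $k$,

$$\tilde f_j\le V_k-\mu_2\sigma_0^2P\qquad(k<j\le K).$$

If $k'\le K$ and $[k,k')$ contains at least $M+1$ successful iterations, then $F_{k'}=f_j$ for some $j\in(k,k']$. Hence $V_{k'}\le\tilde f_j\le V_k-\mu_2\sigma_0^2P$. By Lemma 3.2, the number of productive iterations is at most $(M+1)\big(1+D/(\mu_2\sigma_0^2P)\big)$.

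If $k\in\mathcal I$, then (11) gives $F_{k+M}=f_k$ and $F_{k+M+1}=f_{k+1}$. Thus $V_{k+M}-V_{k+M+1}\ge\mu_1\mathrm{Pred}_k$. Summing over $\mathcal I$ proves the second claim. □

We can now state the upper bounds.

**Theorem 3.1** *Under A1 and A2, Algorithm 2.1 with Rule $\mathrm C_\beta$ satisfies*

$$N_\epsilon\le C\big(\epsilon^{-a(\beta)}+\epsilon^{-b(\beta)}\log(1/\epsilon)\big). \tag{16}$$

*In particular,*

$$N_\epsilon\le C\epsilon^{-8/5}\quad\text{if }\beta=0,\qquad N_\epsilon\le C\epsilon^{-(3-\sqrt2)}\log(1/\epsilon)\quad\text{if }\beta=\sqrt2-1.$$

*With Rule P, it satisfies $N_\epsilon\le C\epsilon^{-3/2}\log(1/\epsilon)$.*

*Proof* By Lemma 3.3, no unsuccessful iteration in $[0,K)$ is small. By Lemma 3.1(c), each maximal string of unsuccessful iterations in $[0,K)$ is therefore followed by a productive one. Lemmas 3.2 and 3.5 show that at most $C\epsilon^{-b}\log(1/\epsilon)$ iterations in $[0,K)$ are not small.

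Divide the small iterations into maximal strings. Unless a string starts at $0$, either its first iteration or the one just before it is productive. So there are at most $C\epsilon^{-b}$ strings.

Within a string $r_k\ge\mu_1$. Since $\nu_k\ge c\epsilon$, only its first $C\log(1/\epsilon)$ iterations can have $\nu_k<1$. Remove the iterations with $\nu_k<1$ and the last $M+1$ iterations. If anything remains, it is an interval $\{i,\dots,j-1\}\subset\mathcal I$, and $j$ is small with $\nu_j\ge1$. In particular, $W_i\le C$ and $W_j\ge\epsilon^3/\ell_{\max}$.

For Rule $\mathrm C_\beta$, take logarithms in (13) and sum. Using $\log\max\{1,s\}\le s$ and $\Delta_k\le4\,\mathrm{Pred}_k/\epsilon$, we get

$$(j-i)\log2\le C\log(1/\epsilon)+\frac{4(5+2\beta)}{\epsilon\delta}\sum_{k=i}^{j-1}\mathrm{Pred}_k.$$

Summing over all strings and applying Lemma 3.5 gives

$$K\le C\epsilon^{-b}\log(1/\epsilon)+\frac{C}{\epsilon\delta},\qquad\text{where}\quad \frac1{\epsilon\delta}\le C\epsilon^{-a(\beta)}.$$

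For Rule P, the same argument applies without the terms containing $\delta$.

Hence there is a largest admissible $K$, unless $N_\epsilon=0$. By Lemma 3.2, a successful iteration occurs within $C\log(1/\epsilon)$ further iterations. By the maximality of $K$, the algorithm then stops. This proves (16) and the bound for Rule P.

The special cases follow from $a(0)=8/5>b(0)=3/2$ and $a(\sqrt2-1)=b(\sqrt2-1)=3-\sqrt2$. □

*Remark 3.2* At successful iterations, the proof uses only that $\nu_k\le\nu_{k+1}\le\nu_{\max}$, with $\nu_{k+1}\ge\min\{\sigma_1\nu_k,\nu_{\max}\}$ when $r_k\ge\mu_1$. It therefore also covers the backtracking of [17], which resets the multiplier to $1$ at each new iterate.

## 4 Convergence rate analysis

The superlinear convergence theorem in [15] assumes that the unconstrained model minimizer solves the subproblem. For exact Hessians, a local rate can be proved without that assumption.

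**Theorem 4.1** *Let A1 hold, and run Algorithm 2.1 without Step 1, using Rule $\mathrm C_\beta$ and $\nu_{\max}>1$. Suppose that $g_k\ne0$ for all $k$ and that $x_k\to x^*$, where $\nabla f(x^*)=0$ and $B_*=\nabla^2f(x^*)$ is positive definite. If $p$ is a positive integer with $\nu_{\max}^p>\operatorname{cond}(B_*)$, then*

$$\|x_{k+p}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof* All statements below concern large $k$, and constants may depend on $B_*$. The matrices $B_k$ are uniformly positive definite, so $\|d_k\|\le C\|g_k\|$ and $\mathrm{Pred}_k\ge c\|d_k\|^2$. The model error is $O(\|d_k\|^3)$. Hence $r_k\ge\mu_1$, and eventually $\nu_k=\nu_{\max}$. The cap is inactive because $\ell_k=O(\|g_k\|)$. By (8) and (9), $\|u_k\|\le\|g_k\|$ and $\|e_k\|\le C\|g_k\|^2$. Thus $\|g_{k+1}\|\le2\|g_k\|$.

Let $\rho_k=g_k^TB_kg_k/\|g_k\|^2$. If $u_k\ne0$, then $\|d_k\|=\Delta_k\ge\nu_{\max}\|g_k\|/\rho_k$. Since $d_k^TB_kd_k\le-g_k^Td_k$, it follows that

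$$\frac{u_k^TB_ku_k}{\|u_k\|^2}=\frac{d_k^TB_kd_k}{\|d_k\|^2}\le\frac{\|g_k\|}{\Delta_k}\le\frac{\rho_k}{\nu_{\max}}.$$

Choose $\nu\in(1,\nu_{\max})$ with $\nu^p>\operatorname{cond}(B_*)$, and let $A$ be a large constant. If $\|g_{k+1}\|>A\|g_k\|^2$, then $\|e_k\|\le(C/A)\|g_{k+1}\|$. In that case $u_k\ne0$ and

$$\rho_{k+1}\le\frac{\rho_k}{\nu_{\max}}+\frac CA+L\|d_k\|\le\frac{\rho_k}\nu,$$

because $\rho_k$ is bounded away from zero.

This cannot happen $p$ times in succession, since $\limsup\rho_k/\rho_{k+p}\le\operatorname{cond}(B_*)$. So some $j\in[k,k+p)$ has $\|g_{j+1}\|\le A\|g_j\|^2$, and then $\|g_{k+p}\|\le4^pA\|g_k\|^2$. Finally, $\|g_k\|$ and $\|x_k-x^*\|$ are of the same order. □

With the value $\nu_{\max}=10^5$ used in [15], the rate is Q-quadratic for condition numbers below $10^5$ and two-step quadratic for those below $10^{10}$.

## 5 Worst-case examples

We say that a rule *needs $\epsilon^{-s}$ iterations* at tolerance $\epsilon$ if there is a $C^\infty$ function satisfying A1 and $f(0)-\inf f\le C$ on which Algorithm 2.1, started at $0$, has $N_\epsilon\ge c\epsilon^{-s}$ for every choice of reference values $T_k\ge f_k$. The function may depend on $\epsilon$. The constants $L,C,c$ may depend only on the rule and the parameters in Step 0. We write $\asymp$ for equality up to such constants.

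As in the examples of Cartis, Gould and Toint [3, 4] (see also [13]), we prescribe a trajectory on which the model predicts each reduction exactly, and then interpolate.

Let $B$ be diagonal with entries in $(0,1]$. Split the coordinates into a *flat* group and a *stiff* group, and write $g=(g',g'')$ and $B=\operatorname{diag}(B',B'')$ accordingly. Put $\underline\nu=\min\{\nu_0,1\}$.

**Lemma 5.1** *Let $\ell$ be a moment rule, let $\gamma\ge1$, and put*

$$h=\min\{\ell(g,B),\ \ell_{\max},\ \|B^{-1}g\|\},\qquad \bar p=\nu_{\max}h\|g'\|+\tfrac12(g'')^T(B'')^{-1}g''.$$

*Suppose that $\epsilon\le\|g\|\le\gamma$ and*

$$\|B'\|\le\gamma h,\qquad\|g''\|\le\gamma h^2,\qquad\|(B'')^{-1}g''\|\le\tfrac12\underline\nu h. \tag{17}$$

*Then there is a $C^\infty$ function satisfying A1 and $f(0)-\inf f\le C$ on which $N_\epsilon\ge1/\bar p$ for $x_0=0$ and any $T_k\ge f_k$. Here $L$ and $C$ depend only on $\gamma$ and the parameters in Step 0.*

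*Proof* This is proved in the Appendix. □

We first show that the exponents obtained from (16) are exact.

**Theorem 5.1** *The following statements hold for all sufficiently small $\epsilon$.*

*(i) Rule $\mathrm C_\beta$ needs $\epsilon^{-a(\beta)}$ iterations in dimension two. If $\beta>0$, it needs $\epsilon^{-b(\beta)}$ iterations in dimension three. Hence its exponent is $\max\{a(\beta),b(\beta)\}$, and the Cauchy length has worst-case complexity $\Theta(\epsilon^{-8/5})$.*

*(ii) Each of the rules $\ell=\|g\|$, $\ell=\|B^{-1}g\|$, $\ell=\|g\|\|B^{-1}\|$ and $\ell\equiv\infty$ needs $\epsilon^{-2}$ iterations in dimension two.*

*Proof* We apply Lemma 5.1, with only the first coordinate flat.

(i) Let $\delta=\epsilon^{(3+\beta)/(5+2\beta)}$, so that $\epsilon^{3/5}\le\delta\le\epsilon^{1/2}$. Take

$$B=\operatorname{diag}(\epsilon,1),\qquad g=(\epsilon,\delta^2).$$

Then $\|g\|\asymp\epsilon$, $g^TBg\asymp\delta^4$ and $\|Bg\|\asymp\delta^2$. Thus $\ell\asymp\epsilon^{3+\beta}\delta^{-4-2\beta}=\delta$. Since $\|B^{-1}g\|\ge1$, we have $h\asymp\delta$. Conditions (17) hold, and $\bar p\le C(\epsilon\delta+\delta^4)\le C\epsilon^{a(\beta)}$.

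For $\beta>0$, let $\rho=\epsilon^{1/(2+\beta)}$ and take

$$B=\operatorname{diag}(\epsilon^3,\rho,1),\qquad g=(\epsilon^2,\epsilon,\epsilon\sqrt\rho).$$

Now $\|g\|\asymp\epsilon$, $g^TBg\asymp\epsilon^2\rho$ and $\|Bg\|\asymp\epsilon\sqrt\rho$. Hence $h=\ell\asymp\epsilon\rho^{-1-\beta/2}=\sqrt\epsilon$. Also $\|(B'')^{-1}g''\|\le2\epsilon/\rho=o(h)$. So (17) holds and $\bar p\le C\epsilon^2/\rho=C\epsilon^{b(\beta)}$. Theorem 3.1 supplies the matching upper bounds on the exponent.

(ii) Take $B=\operatorname{diag}(\epsilon,1)$. For the first rule take $g=(\epsilon,0)$, so that $h=\epsilon$. For the other three take $g=(\epsilon^{3/2},\epsilon)$, so that $h=\|B^{-1}g\|\asymp\sqrt\epsilon$. In both cases (17) holds and $\bar p\le C\epsilon^2$. □

To treat all moment rules, we use the classical device of two measures with matching moments. We construct two gradients that the rule cannot distinguish. A short radius is slow for the first, and a long radius is slow for the second.

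**Lemma 5.2** *Fix $J\ge1$ and distinct numbers $t_0,\dots,t_J\in[1/2,1]$. For sufficiently small $w>0$, let*

$$B=\operatorname{diag}(w^8t_1,\dots,w^8t_J,\ w^2,\ w,\ t_0,\dots,t_J).$$

*There are unit vectors $v,\tilde v\in\mathbb R^{2J+3}$ such that $v^TB^jv=\tilde v^TB^j\tilde v$ for $|j|\le J$. In both vectors, the first $J$ coordinates are $\asymp w^3$ and the last $J+1$ are $\asymp w^{1/2}$. The two middle coordinates are $(s,0)$ for $v$ and $(0,s)$ for $\tilde v$, where $1/2\le s\le1$.*

*Proof* Consider the $2J+1$ linear equations

$$\sum_{i=0}^J\xi_it_i^j+w^{8j}\sum_{i=1}^J\chi_it_i^j=w^{2j}-w^j,\qquad|j|\le J, \tag{18}$$

in the unknowns $\xi_i,\chi_i$. Multiply each equation with $j<0$ by $w^{8|j|}$. It becomes

$$w^{8|j|}\sum_{i=0}^J\xi_it_i^j+\sum_{i=1}^J\chi_it_i^j=w^{6|j|}-w^{7|j|}. \tag{19}$$

As $w\to0$, the matrix of the scaled system tends to a block triangular matrix. Its diagonal blocks $(t_i^j)_{0\le i,j\le J}$ and $(t_i^{-j})_{1\le i,j\le J}$ are nonsingular matrices of Vandermonde type. The right-hand side is $O(w)$, so for small $w$ there is a solution of size $O(w)$. Equations (19) then give $\chi_i=O(w^6)$.

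Choose a constant $A>0$ with $|\xi_i|\le Aw/2$ and $|\chi_i|\le Aw^6/2$. Take the nonnegative vectors whose squared coordinates are

$$(Aw^6,\dots,Aw^6,\ 1,\ 0,\ Aw,\dots,Aw)$$

and

$$(Aw^6+\chi_1,\dots,Aw^6+\chi_J,\ 0,\ 1,\ Aw+\xi_0,\dots,Aw+\xi_J).$$

By (18), their moments agree for $|j|\le J$. In particular they have the same norm, which is $1+O(w)$. Normalizing them gives $v$ and $\tilde v$. □

The next theorem is the main result of the paper.

**Theorem 5.2** *Every moment rule of order $J$ needs $\epsilon^{-(3-\sqrt2)}$ iterations in dimension $2J+3$, along a sequence of tolerances $\epsilon\to0$. Consequently, the smallest exponent of Algorithm 2.1 over all moment rules is $3-\sqrt2$, and Rule $\mathrm C_{\sqrt2-1}$ attains it.*

*Proof* Put $\beta=\sqrt2-1$ and $\alpha=1/(2\beta)$. Then $2+\beta=1/\beta$ and $1<\alpha<3/2$. For small $w$, take $B,v,\tilde v$ from Lemma 5.2, and let the first $J+1$ coordinates be flat. Thus $\|B'\|=w^2$.

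By Definition 2.1, there is one number $\Lambda_w\in[c_0,\infty]$ such that

$$\ell(\epsilon v,B)=\ell(\epsilon\tilde v,B)=\epsilon\Lambda_w\qquad\text{for all }\epsilon>0.$$

*Case 1: $\Lambda_w\le w^{-\alpha}$.* Take $\epsilon=w^{1/2}\Lambda_w^{-2}$ and $g=\epsilon v$. Then $\epsilon\le w^{1/2}/c_0^2$ and

$$w^2\le w^{1/2+\alpha}\le\epsilon\Lambda_w\le w^{1/2}/c_0.$$

For small $w$ we also have $\|B^{-1}g\|\ge\epsilon/(2w^2)\ge\epsilon\Lambda_w$. Hence $h=\epsilon\Lambda_w$, $h^2=\epsilon w^{1/2}$ and $\|B'\|\le h$.

The vector $g''$ is supported on the eigenvalues $t_i\ge1/2$. Therefore $\|g''\|\le Ch^2$ and $\|(B'')^{-1}g''\|\le Ch^2=o(h)$. So (17) holds, and

$$\bar p\le C(\epsilon h+h^4)\le C\epsilon^2\Lambda_w.$$

The case hypothesis gives $w^{1/2}\le\Lambda_w^{-\beta}$, so $\epsilon\le\Lambda_w^{-2-\beta}=\Lambda_w^{-1/\beta}$. Thus $\Lambda_w\le\epsilon^{-\beta}$ and $\bar p\le C\epsilon^{2-\beta}$.

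*Case 2: $\Lambda_w>w^{-\alpha}$.* Take $\epsilon=w^{2\alpha}$, so that $w=\epsilon^\beta$, and take $g=\epsilon\tilde v$. Then $\ell(g,B)\ge\sqrt\epsilon$. The first $J$ coordinates give $\|B^{-1}g\|\ge c\epsilon w^{-5}\ge\sqrt\epsilon$. Hence $\sqrt\epsilon\le h\le\ell_{\max}$ for small $w$, and

$$\|B'\|=w^2\le h,\qquad\|g''\|\le\epsilon\le h^2,\qquad\|(B'')^{-1}g''\|\le\epsilon/w\le w^{\alpha-1}h.$$

So (17) holds. Since $\|g'\|\le C\epsilon w^3\le C\epsilon^2$, we get

$$\bar p\le C\epsilon^2/w=C\epsilon^{2-\beta}.$$

In both cases $\epsilon\to0$ as $w\to0$, and $\gamma$ can be chosen independently of $w$. Lemma 5.1 gives $N_\epsilon\ge c\epsilon^{-(2-\beta)}=c\epsilon^{-(3-\sqrt2)}$. The second assertion follows from Theorem 3.1, because Rule $\mathrm C_{\sqrt2-1}$ is a moment rule of order two. □

## 6 Conclusions

For functions that are bounded below and have a bounded Lipschitz Hessian, the radius formula changes the worst-case exponent of the exact Newton TR method in Algorithm 2.1. The Cauchy length has exponent $8/5$, while the Newton length and the classical radius may need order $\epsilon^{-2}$ iterations. The optimal exponent among moment rules is $3-\sqrt2$. One matrix–vector product attains it, and no fixed number of additional moments, positive or negative, improves it. Using the previous step gives the order $\epsilon^{-3/2}$ up to a logarithm. Finite nonmonotone memory and summable relaxation leave these exponents unchanged.

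A logarithmic factor remains between the upper and lower bounds at $3-\sqrt2$. Our analysis does not cover the quasi-Newton models and truncated conjugate gradient steps used in the experiments of [15], and we have not tested the new formula numerically.

## Appendix

*Proof of Lemma 5.1* Constants here depend only on $\gamma$ and the parameters in Step 0. Note that $h\le\ell_{\max}$.

*The steps.* Let $\nu_k=\min\{\sigma_1^k\nu_0,\nu_{\max}\}$. This sequence is constant from some index $k_*\le C$. Let $s_k$ minimize $g^Ts+\frac12s^TBs$ on the ball of radius $\nu_k\min\{\ell(g,B),\ell_{\max}\}$, and let $-p_k$ be the minimum value.

We have $s_k=-(B+\lambda_kI)^{-1}g$, where $\lambda_k\ge0$ is nonincreasing. Thus coordinate $i$ of $s_k$ has a fixed sign, and its modulus is nondecreasing in $k$ and at most $|g_i|/B_{ii}$. The norm of $s_k$ is the smaller of the radius and $\|B^{-1}g\|$. By (17),

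$$\underline\nu h\le\|s_k\|\le\nu_{\max}h,\qquad\|s_k'\|\ge\tfrac12\underline\nu h,\qquad0<p_k\le\bar p. \tag{20}$$

Since $\|B'\|\le\gamma h$ and $\|B''s_k''\|\le\|g''\|\le\gamma h^2$, we also have

$$|p_k+(g')^Ts_k'|\le Ch^3. \tag{21}$$

*The trajectory.* Let $E=\operatorname{diag}(I,-I)$ reverse the signs of the stiff coordinates. For $0\le k\le\bar N=\lfloor1/\bar p\rfloor$, set

$$y_k=\sum_{j<k}E^js_j,\qquad z_k=-\sum_{j<k}p_j\ge-1.$$

The flat coordinates move monotonically, so $\|y_k-y_j\|\ge\|s_0'\|\ge\underline\nu h/2$ for $j\ne k$. Each stiff coordinate of $y_k$ is an alternating sum of terms with nondecreasing moduli, so its modulus is at most $|g_i|/B_{ii}$. Hence

$$\|y_k''\|\le h,\qquad\|B''y_k''\|\le\gamma h^2. \tag{22}$$

We shall construct $f$ with

$$f(y_k)=z_k,\qquad\nabla f(y_k)=E^kg,\qquad\nabla^2f(y_k)=B\qquad(0\le k\le\bar N). \tag{23}$$

*An approximate interpolant.* Put

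$$\hat g=g'-\frac{p_{k_*}+(g')^Ts_{k_*}'}{\|s_{k_*}'\|^2}\,s_{k_*}'.$$

By (20) and (21), $\|\hat g-g'\|\le Ch^2$. Moreover, $\hat g^Ts_k'+p_k$ vanishes for $k\ge k_*$ and is $O(h^3)$ for $k<k_*$. Thus

$$|\hat g^Ty_k'-z_k|\le Ch^3. \tag{24}$$

In particular, $\hat g^Ty_k'\ge-C_1$ for a constant $C_1$. Fix a smooth function $\omega$ that equals $t$ for $t\ge-C_1$ and is constant for $t\le-C_1-1$. Define

$$\Phi(x)=\omega(\hat g^Tx')+\tfrac12(x'')^TB''x''.$$

Since $\|\hat g\|\le C$, the function $\Phi$ is bounded below by $-C$, and its second and third derivatives are bounded by $C$. From (17), (22) and (24),

$$|z_k-\Phi(y_k)|\le Ch^3,\qquad\|E^kg-\nabla\Phi(y_k)\|\le Ch^2,\qquad\|B-\nabla^2\Phi(y_k)\|\le Ch. \tag{25}$$

*The correction.* Let $\pi_k$ be the quadratic polynomial whose value, gradient and Hessian at $y_k$ are the three differences in (25). Let $\psi$ be a smooth radial function, with a fixed profile, that equals $1$ near $0$ and vanishes outside the unit ball. With $R=\underline\nu h/5$, set

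$$f(x)=\Phi(x)+\sum_{k=0}^{\bar N}\psi\Big(\frac{x-y_k}R\Big)\pi_k(x).$$

The terms of the sum have disjoint supports, so (23) holds. By (25) and the product rule, the $j$th derivative of each term is bounded by $Ch^{3-j}$ for $0\le j\le3$. Hence $f$ satisfies A1 with $L\le C$, and $f(0)-\inf f\le C$.

*The run.* The vectors $g$ and $Eg$ have the same moments with respect to $B$, so the rule returns the same length at every $y_k$. Suppose that $k<\bar N$, that $x_k=y_k$, and that the multiplier is $\nu_k$. The unique solution of (2) is then $E^ks_k$, and

$$f_k-f(x_k+d_k)=p_k=\mathrm{Pred}_k.$$

Since $T_k\ge f_k$, we get $r_k\ge1$. Thus $x_{k+1}=y_{k+1}$, and the next multiplier is $\nu_{k+1}$. By induction, $\|g_k\|=\|g\|\ge\epsilon$ for all $k\le\bar N$. Therefore $N_\epsilon\ge\bar N+1>1/\bar p$. □
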